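# Answering Adaptive Queries Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ independent records, differential privacy lets a mechanism answer about $n^2$ adaptively chosen low-sensitivity queries. For dependent records, the known general guarantees either stop at about $n$ queries or carry an error that does not vanish with $n$. It has been unclear which property of independent data produces the quadratic gain. We show that concentration of measure does not produce it. For every $\eta>0$, no mechanism answers $n^{1+\eta}$ queries to small constant accuracy on all distributions that obey McDiarmid's inequality, although $\Omega(n)$ queries can be answered. The previous lower bound covered only noise addition, and only the queries actually asked were concentrated. We also identify what differential privacy does need: a resampling inequality that is necessary and sufficient, with no loss in constants, for privacy to control posterior bias. It holds under Dobrushin's condition and under log-Sobolev inequalities, where it restores the quadratic number of queries.

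## 1 Introduction

Adaptive data analysis (Dwork et al., 2015a; Hardt and Ullman, 2014) studies how long a dataset can be reused when each query is chosen after seeing earlier answers. Its central result is the transfer theorem: if the records are independent, a differentially private mechanism that is accurate on its sample is accurate on the population. This lets $n$ records support about $n^2$ low-sensitivity queries (Bassily et al., 2016). A union bound over transcripts supports only about $n$.

Records drawn from a network or a time series are seldom independent, and earlier work handles this in two ways. One is to assume only concentration. Bassily and Freund (2016) answer about $n$ queries when each is as concentrated as it would be on independent data. Rapoport, Cohen and Stemmer (2025) show that noise addition cannot do substantially better. They leave two possible ways past this linear barrier: other mechanisms, or stronger assumptions on the distribution.

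The other way is to limit the dependence directly. Kontorovich, Sadigurschi and Stemmer (2022) recover about $n^2$ statistical queries, with an additional error proportional to a coefficient they call Gibbs dependence. That error stays bounded away from zero even for an Ising model on a cycle at a fixed high temperature. As Rapoport et al. point out, it is also unclear why one measure of dependence should be preferred to another.

Two questions remain. If *every* query is as concentrated as under independence, can some mechanism pass the linear barrier? And which condition on the distribution does the transfer theorem require? We answer both for low-sensitivity queries. Our main result, Theorem 5, says that under McDiarmid's inequality alone the optimal exponent is 1, even for computationally unbounded mechanisms. Theorem 10 gives an exact condition for the posterior form of the transfer theorem.

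**Technical overview:** Concentration limits what a query can reveal under the prior. After the analyst has learned $K$ bits, however, it allows the remaining candidate datasets to be about $\sqrt{nK}$ records apart. Candidates that far apart leak $K$ further bits in about $n$ queries, so knowledge could grow geometrically. We realize this in three steps.

1. We take the secret to be a coset of a code whose dual has linear distance. Functions of such a coset are far more concentrated than functions on the cube (Khot and Naor, 2006).
2. We store the secret at several scales, by hashing random members of the coset into records. A short syndrome separates the candidates at one scale, and reading that scale gives the longer syndrome needed for the next. The code and hashes must be compatible for the whole dataset to remain concentrated.
3. We hide each stored copy among decoys that are constant under the distribution. An accurate mechanism cannot ignore most of the decoys, so an interactive fingerprinting attack (Steinke and Ullman, 2015) extracts the real copy.

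For the positive results, we apply the privacy constraint to one changed record at a time and average over the change. A minimax argument shows that this method loses nothing.

Section 2 sets up the problem, Section 3 proves the lower bound, and Section 4 proves the characterization. The remaining proofs are in Appendix A.

## 2 Adaptive queries on dependent data

**Notation.** The domain $\mathcal X$ is finite, $d_H$ is Hamming distance, and $a_+=\max(a,0)$. Datasets $x,x'\in\mathcal X^n$ are *neighbors* if $d_H(x,x')\le1$. A *query* is a function $q:\mathcal X^n\to\mathbb R$ with $|q(x)-q(x')|\le d_H(x,x')/n$. For a distribution $\mu$ on $\mathcal X^n$, we write $q(\mu)=\mathbb E_{X\sim\mu}q(X)$.

**Definition 1 (Accuracy).** A mechanism receives $X\sim\mu$ but is not told $\mu$. An analyst, who knows $\mu$ but not $X$, adaptively asks $q_1,\dots,q_k$ and receives $a_1,\dots,a_k$. The mechanism is $(\alpha,\beta)$-accurate on $\mu$ if, for every analyst,
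$$\Pr\big[\max_t|a_t-q_t(\mu)|>\alpha\big]\le\beta .$$

**Definition 2 (Differential privacy).** Write $M_x(y)=\Pr[M(x)=y]$. The algorithm $M$ is $(\epsilon,\delta)$-DP if $\sum_y(M_x(y)-e^\epsilon M_{x'}(y))_+\le\delta$ for all neighbors $x,x'$. For continuous outputs, read densities and integrals.

**Definition 3 (McDiarmid distributions).** We call $\mu$ *McDiarmid* if every query satisfies
$$\mathbb E\, e^{\lambda(q(X)-q(\mu))}\le e^{\lambda^2/(8n)}\qquad\text{for all }\lambda\in\mathbb R .$$

This is the bounded differences inequality with its usual constant. All product distributions satisfy it, including point masses.

**Remark 4.** For constant $\alpha,\beta$, one can answer $\Omega(n)$ queries on all McDiarmid distributions by the description length argument of Dwork et al. (2015b). Round each $q(X)$ to the nearest multiple of $\alpha$. A deterministic analyst then has at most $k(2+1/\alpha)^k$ possible queries. Each deviates from its mean by more than $\alpha/2$ with probability at most $2e^{-\alpha^2n/2}$, and a union bound finishes the proof.

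Codes have been used before to show the limits of approximate privacy. Rogers et al. (2016) observe that once a syndrome of the data has been released, an approximately private algorithm can release the rest. Our attack uses syndromes in the same role. The new difficulties are to obtain them from an arbitrary mechanism and to keep every query concentrated.

## 3 Limits of concentration for adaptive queries

**Theorem 5.** *For every $\eta>0$ there is $\alpha>0$ such that the following holds for all sufficiently large $n$. There is a finite domain $\mathcal X$ for which no mechanism is $(\alpha,1/3)$-accurate for $n^{1+\eta}$ queries on every McDiarmid distribution on $\mathcal X^n$.*

By Remark 4, the exponent is optimal.

Throughout this section, fix an integer $D>\max(2,2/\eta)$. Constants may depend on $D$. Let $s$ be a large power of 4, and let $\Gamma=\mathbb F_s^D$.

### 3.1 A code and a family of hashes

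Given $\gamma_1,\dots,\gamma_d\in\Gamma$, form the bipartite multigraph on two copies of $\Gamma$ that joins each left vertex $u$ to the right vertices $u+\gamma_i$. Translations by elements of $\Gamma$ are automorphisms of this graph. Its edge set $E$ has size $N=ds^D$. A *word* is an element of $\mathbb F_2^E$. A vertex set *covers* a word if it touches every edge in the word's support.

**Lemma 6.** *There are a constant $c_0\in(0,1)$, such a graph with $d=\Theta(\log N)$, and linear spaces $\mathcal C_v$ supported on the edges at each vertex $v$, for which $\mathcal C=\sum_v\mathcal C_v$ has the following properties.*

*(a) Every nonzero word in $\mathcal C^\perp$ has weight at least $c_0N$.*

*(b) For some $N'=O(N)$, there is a space $\mathcal C'\subseteq\mathbb F_2^E\times\mathbb F_2^{N'-N}$ of codimension at least $N/2$, spanned by $O(N)$ vectors of weight at most 3. It contains $\mathcal C\times\{0\}$, and together with $\mathbb F_2^E\times\{0\}$ it spans the whole space.*

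*(c) For each set $W$ of at most $c_0|\Gamma|$ vertices, there is a set $\overline W$ of at most $2|W|$ vertices, invariant under every translation that preserves $W$, with this property: if $W$ covers some member of a coset of $\mathcal C$, then $\overline W$ covers every minimum-weight member of that coset.*

An additive map $A:\Gamma\to\mathbb F_s^m$ divides $E$ into $s^m$ *buckets*, some possibly empty, according to the value of $A$ at the left endpoint.

**Lemma 7.** *There are a constant $c_1>0$ and additive maps $A_{m,y}:\Gamma\to\mathbb F_s^m$, for $0\le m\le D-2$ and seeds $y\in\mathbb F_s$, such that the following holds. Let $w\notin\mathcal C$. If $m\ge1$, suppose also that all members of $w+\mathcal C$ have weight at least $2ds^m$. Then for at least half of the seeds $y$, every member of $w+\mathcal C$ is nonzero on at least $c_1s^m$ buckets of $A_{m,y}$.*

### 3.2 The hard distributions

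There are $D-1$ *levels*, $m=0,\dots,D-2$. Set $\zeta=1/(32D)$ and
$$R_m=s^{(D-m)/2},\qquad \Delta_m=R_ms^m,\qquad B_m=N/\Delta_m=dR_m,$$
$$T_m=\lceil100B_m^2\zeta^{-2}\ln N\rceil,\qquad \tau_m=4\sqrt{T_m\ln N}.$$

**Characters:** For $\chi\in\mathcal C^\perp$, write $\chi(w)=(-1)^{\langle\chi,w\rangle}$. Define sets of words as follows:

- $\mathcal N_0$ is empty.
- For $1\le m\le D-2$, $\mathcal N_m$ consists of the words outside $\mathcal C$ of weight less than $2ds^m$.
- $\mathcal N_{D-1}$ consists of all words outside $\mathcal C$.

A set of characters *detects* $\mathcal N_m$ if, on each word of $\mathcal N_m$, one of them equals $-1$.

For each level $m$, fix a list of $P_m$ characters such that more than a quarter of them equal $-1$ on each word of $\mathcal N_{m+1}$. By Hoeffding's inequality, a random list of length $O(\log(2+|\mathcal N_{m+1}|))$ works. Thus $P_m=O(s^{m+2}\log^2N)$, and also $P_m=O(N)$.

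Each entry of the list gets a *phase* consisting of $T_m$ *slots*. We write $\chi_t$ for the character of the phase containing slot $t$. The total number of slots is
$$\sum_mP_mT_m=O(s^{D+2}\log^5N).\tag{1}$$

**Layout:** A dataset consists of a *target block* of $N'$ one-bit records, $B_m$ *gadgets* for each level $m$, and constant records that pad the length to $n$.

A gadget of level $m$ has $R_m$ rows, and each seed $y$ is assigned to $R_m/s$ of them. A row holds one word for each slot of level $m$. It is stored in $s^m$ records, one per bucket of $A_{m,y}$, each containing the restrictions of all these words to that bucket. A gadget therefore occupies $\Delta_m$ records. We take $\mathcal X$ large enough to encode any record.

**Worlds:** A random *world* $\omega$ consists of the following choices for every level $m$.

- A uniform *live* index $b_m\in[B_m]$. The other gadgets are *decoys*.
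- For each slot $t$, a uniform $p_t\in[-1,1]$, and independent signs $\xi_{0,t},\xi_{1,t},\dots,\xi_{B_m,t}$ with mean $p_t$. Put $v_t=\mathbf 1[\xi_{0,t}\ne\xi_{b_m,t}]$.
- For each gadget $b\in[B_m]$ and slot $t$, a uniform word $o_{b,t}$.
- The contents of the decoys. For a decoy $b$, put $w_{b,t}=o_{b,t}$. In slot $t$, each of its rows holds an independent uniform member of $w_{b,t}+\mathcal C$.

Given $\omega$, the distribution $\mu_\omega$ draws a uniform secret word $z$. The target block is a uniform member of $(z,0)+\mathcal C'$. For the live gadget of each level, put
$$w_{b_m,t}=o_{b_m,t}+v_tz .$$
In slot $t$, each of its rows holds an independent uniform member of $w_{b_m,t}+\mathcal C$. The decoys are fixed by $\omega$.

**Lemma 8.** *There is a constant $\Lambda$ such that $\mu_\omega$ is McDiarmid for every $\omega$ whenever $n\ge\Lambda N$.*

Given $n$, choose the largest $s$ for which $\Lambda N\le n$. Then $N=\Theta(n)$, and (1) is $o(n^{1+\eta})$.

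### 3.3 The attack

The analyst knows $\omega$, and hence the masks $e_{b,t}=\xi_{b,t}\chi_t(o_{b,t})$. Define the *visible signs*
$$\sigma_{b,t}=e_{b,t}\chi_t(w_{b,t}).$$
For a decoy, $\sigma_{b,t}=\xi_{b,t}$. For the live gadget, the visible sign is $\xi_{b_m,t}$ if $\chi_t(z)=1$ and $\xi_{0,t}$ if $\chi_t(z)=-1$. Call the other of these two signs *hidden*. To learn $\chi_t(z)$, it suffices to learn which of the two sequences is visible.

**The queries:** At level $m$, the analyst holds a set $\mathcal H$ of characters that detects $\mathcal N_m$, together with their values on $z$. At level 0 this set is empty. The analyst can therefore compute $\chi(w_{b,t})$ for every $\chi\in\mathcal H$ and every gadget $b$.

Let $\mathcal G^\pm_{b,t}$ be the set of contents of gadget $b$ in which the slot-$t$ words of all rows lie in a common coset $w+\mathcal C$ satisfying
$$\chi(w)=\chi(w_{b,t})\ \text{ for all }\chi\in\mathcal H,\qquad e_{b,t}\chi_t(w)=\pm1 .$$
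Take one element of each set. Their cosets differ, and every character of $\mathcal H$ equals 1 on the difference. Hence the difference coset contains no word of $\mathcal N_m$, and Lemma 7 applies. At least half of the rows differ in at least $c_1s^m$ records, so $\mathcal G^+_{b,t}$ and $\mathcal G^-_{b,t}$ are at distance at least $c_1\Delta_m/2$.

It follows that the 1-Lipschitz function
$$f_{b,t}(u)=\min\big\{c_1\Delta_m/4,\ d_H(u,\mathcal G^-_{b,t})-c_1\Delta_m/4\big\}$$
equals $\pm c_1\Delta_m/4$ on $\mathcal G^\pm_{b,t}$. Here the distance to an empty set is infinite. For a set $I\subseteq[B_m]$ of *active* gadgets, let $q_t=\frac1n\sum_{b\in I}f_{b,t}$, where each term reads its own gadget. This is a query, and
$$q_t(X)=\frac{c_1\Delta_m}{4n}\sum_{b\in I}\sigma_{b,t}.\tag{2}$$

---

**Algorithm 1** One phase at level $m$, with character $\chi$

1. Set $I=[B_m]$ and $S_0=\dots=S_{B_m}=0$.
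2. For each slot $t$ of the phase, as long as $|I|\ge\zeta B_m$:
   - Ask $q_t$ and receive $a_t$. Let $\hat p_t$ be $4na_t/(c_1\Delta_m|I|)$, clipped to $[-1,1]$.
   - Add $\hat p_t(\xi_{b,t}-p_t)$ to $S_b$ for every $b\in I$, and also for $b=0$ if $b_m\in I$.
   - Remove from $I$ every $b$ with $S_b\ge\tau_m$. If this removes $b_m$, record $\chi(z)=1$.
   - If $b_m\in I$ and $S_0\ge\tau_m$, remove $b_m$ and record $\chi(z)=-1$.

---

The analyst runs all phases of a level, and gives up if more than a quarter of them record nothing. Otherwise the recorded characters detect $\mathcal N_{m+1}$ and become the next set $\mathcal H$. After the last level, their values determine $z+\mathcal C$. The analyst then asks
$$q^*(x)=\tfrac1n\,d_H\big(\text{target block of }x,\ (z,0)+\mathcal C'\big).$$

*Proof of Theorem 5.* Suppose that a mechanism is $(\alpha,1/3)$-accurate on all McDiarmid distributions. Modify it by projecting each answer onto $[q(X)-\alpha,q(X)+\alpha]$. Since point masses are McDiarmid, no answer is changed with probability at least $2/3$. By Lemma 8, the original mechanism is also accurate on each $\mu_\omega$. So for every $\omega$, in the interaction with the modified mechanism,
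$$\Pr\big[\,|q(X)-q(\mu_\omega)|\le2\alpha\text{ for every query asked}\,\big]\ge1/3.\tag{3}$$
We contradict this for a random $\omega$.

*Independence.* Condition on $z$, the live indices, and all $p_t$ and $\xi_{b,t}$. The words $w_{b,t}$ remain independent and uniform because of the offsets $o_{b,t}$. Live and decoy rows are generated from these words in the same way. Moreover, the visible and hidden signs of a slot are obtained from its $\xi_{b,t}$ by a permutation depending only on $z$ and $b_m$. Therefore the following are mutually independent:

- the pair $(X,z)$;
- each live index;
- for each slot $t$, the tuple consisting of $p_t$, the visible signs and the hidden sign.

Given $p_t$, the signs in this tuple are independent with mean $p_t$.

*An ideal run.* Consider an ideal analyst who scores every gadget with its visible signs only, and records the correct value of $\chi(z)$ when the live gadget is removed. Since $e_{b,t}=\sigma_{b,t}\chi_t(w_{b,t})$, the query $q_t$ is determined by $X$, $\mathcal H$, $I$ and $(\sigma_{b,t})_{b\in I}$. The ideal run thus never uses the hidden signs. Its queries, answers and active sets through level $m$ do not use $b_m$.

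The real run coincides with the ideal run unless, in some phase, the score computed from the hidden signs reaches $\tau_m$. Given everything except the hidden signs, that score has independent centered increments bounded by 2. By the maximal Hoeffding inequality, it reaches $\tau_m$ with probability at most $e^{-\tau_m^2/(8T_m)}=N^{-2}$. There are $O(N)$ phases, so the two runs coincide with probability $1-o(1)$.

*Progress in the ideal run.* By (2), $\hat p_t$ is within $4\alpha n/(c_1\zeta N)$ of the mean of the active visible signs. The expected distance of that mean from $p_t$ is at most $(\zeta B_m)^{-1/2}$. For a small constant $\alpha$ and large $n$, both quantities are at most $1/24$.

We now use the fingerprinting calculation of Bun, Steinke and Ullman (2017). Condition on $X$, the mechanism's coins and the past, and put $\varphi(p)=\mathbb E[\hat p_t\mid p_t=p]$. Since $\hat p_t$ is a function of the active visible signs, differentiating their product law gives
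$$\mathbb E\Big[\hat p_t\sum_{b\in I}(\sigma_{b,t}-p)\ \Big|\ p_t=p\Big]=(1-p^2)\varphi'(p).$$
Integrating by parts, the expected increase in the total score is
$$2\,\mathbb E[p_t\hat p_t]\ \ge\ \tfrac23-2\,\mathbb E|\hat p_t-p_t|\ \ge\ \tfrac12 .$$

No score ever exceeds $\tau_m+2$, so the expected number of queries in a phase is at most $2B_m(\tau_m+2)\le\zeta T_m$. A phase therefore uses all its slots with probability at most $\zeta$. Hence the expected fraction of gadgets still active at its end is at most $2\zeta$.

Because $b_m$ is uniform and independent of the active sets, each phase records nothing with probability at most $2\zeta$. By Markov's inequality, the analyst gives up at a given level with probability at most $8\zeta$. The real analyst thus learns $z+\mathcal C$ with probability at least $3/4-o(1)$.

*The last query.* In that event, $q^*(X)=0$. By Lemma 6(b), the target block of a fresh sample from $\mu_\omega$ is uniform on $\mathbb F_2^{N'}$. For a small constant $c_2>0$, it lies within distance $c_2N$ of a fixed coset of $\mathcal C'$ with probability at most
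$$2^{-N/2}\sum_{j\le c_2N}\binom{N'}{j}\le\frac12 .$$
So $q^*(\mu_\omega)\ge c_2N/(2n)$, which exceeds $2\alpha$ when $\alpha$ is a small enough constant. This contradicts (3). ∎

## 4 Generalization from local resampling

The property that concentration lacks is a way of changing one record that is fixed before the query is known.

**Definition 9 (Resampling inequality).** Let $\epsilon>0$ and $\alpha,\kappa\ge0$. A distribution $\mu$ satisfies $\mathrm{RI}(\epsilon,\alpha,\kappa)$ if there is a random pair $(U,U')$ of neighbors such that, for every query $q$ and every $g:\mathcal X^n\to[0,\infty)$,
$$\mathbb E_{X\sim\mu}\big[(q(X)-q(\mu)-\alpha)\,g(X)\big]\le\kappa\,\mathbb E\big(g(U)-e^\epsilon g(U')\big)_+ .$$

Following Jung et al. (2020), we measure overfitting through the posterior. For $X\sim\mu$ and $Y=M(X)$, let
$$\mathrm{bias}(y)=\sup_q\ \mathbb E[q(X)-q(\mu)\mid Y=y].$$

**Theorem 10.** *A distribution $\mu$ satisfies $\mathrm{RI}(\epsilon,\alpha,\kappa)$ if and only if, for every $\delta\ge0$, every $(\epsilon,\delta)$-DP algorithm satisfies*
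$$\mathbb E(\mathrm{bias}(Y)-\alpha)_+\le\kappa\delta .$$

*Proof.* Let $\Phi(g)$ be the supremum over $q$ of the left side in Definition 9. For an ordered pair $e=(u,u')$ of neighbors, let $H_e(g)=(g(u)-\exp(\epsilon)g(u'))_+$. Both functionals are positively homogeneous. For $g_y(x)=M_x(y)$ we have
$$\Phi(g_y)=\Pr[Y=y]\,(\mathrm{bias}(y)-\alpha).$$
If the resampling inequality holds, sum it over the outputs with $\mathrm{bias}(y)>\alpha$ and use $\sum_yH_e(g_y)\le\delta$.

Conversely, suppose it fails. For each distribution $\pi$ on pairs, some $g$ then has $\Phi(g)>\kappa\,\mathbb E_{e\sim\pi}H_e(g)$. By compactness, finitely many functions $g_1,\dots,g_J$ serve all $\pi$. Apply the minimax theorem and absorb the resulting weights into the $g_j$. This gives
$$\sum_j\Phi(g_j)>\kappa\delta,\qquad\text{where }\delta=\max_e\sum_jH_e(g_j).$$
Rescale so that $\sum_jg_j\le1-e^{-\epsilon}$ everywhere. Let $M(x)$ output $j$ with probability $g_j(x)$, and $\bot$ otherwise. The probability of $\bot$ lies in $[e^{-\epsilon},1]$, so $\bot$ contributes nothing to the sum in Definition 2. Thus $M$ is $(\epsilon,\delta)$-DP, while $\mathbb E(\mathrm{bias}(Y)-\alpha)_+>\kappa\delta$. ∎

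### 4.1 Bounding the tail

The inequality also controls the realized generalization error. For uniform inputs, Mahloujifar, Melis and Chaudhuri (2024) bound the number of correct guesses of an attacker by applying the one-record privacy constraint to an entire tail event and averaging over the record. We use that technique with a smoothed tail event and a general pair $(U,U')$.

**Theorem 11.** *Let $\mu$ satisfy $\mathrm{RI}(2\epsilon,\alpha,\kappa)$, and let an $(\epsilon,\delta)$-DP algorithm output a query $q$ on input $X\sim\mu$. For every $t\ge1/(\epsilon n)$,*
$$\Pr[q(X)-q(\mu)\ge\alpha+t]\le e^{-\epsilon nt}+\kappa\delta/t .$$

*Proof.* Put $Z=q(X)-q(\mu)$ and $\phi(r)=\min\{1,e^{\epsilon n(r-\alpha-t)}\}$. For each output $q$, let $g_q(x)=M_x(q)\,\phi(q(x)-q(\mu))$. The second factor is at most 1 and changes by a factor of at most $e^\epsilon$ between neighbors. Hence
$$\sum_q\big(g_q(u)-e^{2\epsilon}g_q(u')\big)_+\le\delta .$$
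Summing the resampling inequality over $q$ gives $\mathbb E[(Z-\alpha)\phi(Z)]\le\kappa\delta$. The integrand is at least $t$ when $Z\ge\alpha+t$. It is always at least $-e^{-\epsilon nt}/(\epsilon n)\ge-te^{-\epsilon nt}$. Rearranging proves the claim. ∎

### 4.2 Distributions that satisfy the inequality

**Proposition 12.** *Let $L\ge1$ and $0<\epsilon\le1$.*

*(a) Suppose a $\mu$-reversible Markov chain on $\mathcal X^n$ changes at most one record per step, and its steps from any two neighbors can be coupled at expected distance at most $1-1/(Ln)$. Then $\mathrm{RI}(\epsilon,L\epsilon,L)$ holds.*

*(b) Suppose some random pair of neighbors $(V,V')$ with $V\sim\mu$ satisfies the log-Sobolev inequality*
$$\mathrm{Ent}_\mu(g)\le Ln\,\mathbb E\big(\sqrt{g(V)}-\sqrt{g(V')}\big)^2\qquad\text{for all }g\ge0,$$
*where $\mathrm{Ent}_\mu(g)=\mathbb E_\mu[g\ln(g/\mathbb E_\mu g)]$. Then $\mathrm{RI}(\epsilon,L\epsilon,2L/\epsilon)$ holds.*

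Part (a) applies to the Gibbs sampler under Dobrushin's condition. If each record has total influence at most $a<1$ on the conditional laws of the others, then $L=1/(1-a)$. Product distributions have $L=1$. Part (b) includes the Sherrington–Kirkpatrick model at high temperature, with $L$ independent of $n$ (Bauerschmidt and Bodineau, 2019).

**Corollary 13.** *Let $\alpha,\beta\le1/2$. Under either hypothesis of Proposition 12, adding Gaussian noise is $(\alpha,\beta)$-accurate for $k$ queries with*
$$n=O\Big(\frac{L\sqrt k}{\alpha^2}\log\frac{Lk}{\alpha\beta}\Big)\ \text{ records.}$$

Unlike the bound of Kontorovich et al. (2022), this has no residual error from the dependence, and it covers all low-sensitivity queries.

## 5 Conclusions and limitations

McDiarmid's inequality alone supports only $n^{1+o(1)}$ adaptive low-sensitivity queries, in the sense of Theorem 5. Differential privacy controls posterior bias exactly when a resampling inequality holds, and standard weak-dependence conditions give this inequality with the parameters needed for about $n^2$ queries.

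The lower bound uses nonlinear queries and a large domain. It does not settle the same question for averages of a function of one record, or for binary records. Its accuracy $\alpha$ depends on $\eta$. Theorem 10 characterizes what all private algorithms guarantee, so a particular mechanism may still succeed where the inequality fails.

## Appendix A: Proofs

### Proof of Lemma 6

The space $\mathcal C^\perp$ will be an expander code (Sipser and Spielman, 1996). Fix $\theta\in(0,1/2)$ with binary entropy at most $1/8$, and put $\rho=\theta/16$.

*The graph.* Choose $d=\Theta(\log|\Gamma|)$ random generators, with $d$ divisible by 4. By Hoeffding's inequality and a union bound, we may assume that all their nontrivial character sums have magnitude at most $\rho d$ (Alon and Roichman, 1994). By the expander mixing lemma, a vertex set $S$ spans at most $d|S|^2/(4|\Gamma|)+\rho d|S|/2$ edges. Hence
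$$0<|S|\le\rho|\Gamma|\quad\Longrightarrow\quad S\text{ has average internal degree less than }\theta d/8.\tag{4}$$

*The local spaces.* Druk and Ishai (2014) construct a random linear map $G:\mathbb F_2^{d/4}\to\mathbb F_2^d$ that is computable by $O(d)$ XOR gates, such that $Gu$ is uniform for every $u\ne0$. Transposing the circuit computes $G^\top$ with $O(d)$ gates. For $w\ne0$, the vector $G^\top w$ is uniform too, because each nonzero linear functional of it is unbiased.

Call $G$ *good* if $Gu$ has weight more than $\theta d$ for every $u\ne0$, and so does every nonzero vector in $\ker G^\top$. A union bound shows that this fails with probability at most $2^{-5d/8}+2^{-d/8}\le1/2$. Draw independent maps $G_v$ conditioned on being good, and let $\mathcal C_v$ be the image of $G_v$, placed on the edges at $v$.

We need one further property:
$$|J|\ge\rho|\Gamma|\ \text{ and }\ u_v\ne0\text{ for all }v\in J\quad\Longrightarrow\quad\Big|\sum_{v\in J}G_vu_v\Big|>\theta d|J|/2.\tag{5}$$
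Fix $J$ and the $u_v$, and let $J_1$ be the larger side of $J$. Its vertices touch $d|J_1|$ distinct edges. Without the conditioning at $J_1$, the sum would be uniform on these edges. So the conclusion fails with probability at most $2^{|J_1|}2^{-7d|J_1|/8}$. A union bound over the $u_v$ gives $2^{-(3d/16-1/2)|J|}$. There are at most $4^{|\Gamma|}$ sets $J$, so (5) holds with positive probability once $d$ is large. Fix such maps, and set $c_0=\theta\rho/4$.

*(a)* Let $0\ne\chi\in\mathcal C^\perp$. Each vertex touching its support meets more than $\theta d$ edges of the support. By (4), there are more than $\rho|\Gamma|$ such vertices. The weight of $\chi$ is therefore at least $\theta\rho N/2$.

*(b)* We have $\dim\mathcal C\le2|\Gamma|\cdot d/4=N/2$. Take a circuit of $O(N)$ XOR gates that maps a word $\chi$ to all the vectors $G_v^\top(\chi|_v)$, where $\chi|_v$ is its restriction to the edges at $v$. Add one coordinate per gate. Let $\mathcal C'$ be spanned by the gate equations and the unit vectors of the outputs.

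Then $\mathcal C'^\perp$ consists exactly of the evaluations of the circuit on inputs in $\mathcal C^\perp$. This space has dimension at least $N/2$ and is orthogonal to $\mathcal C\times\{0\}$. None of its nonzero members vanishes on all the inputs. These three facts give the three assertions.

*(c)* We use a closure argument of a kind familiar from expansion proofs for codes, such as that of Kalachev and Panteleev (2025). Start from $W$, and repeatedly add any vertex with at least $\theta d/8$ edges to the current set. The result $\overline W$ does not depend on the order of additions, so it is invariant under every automorphism preserving $W$.

If $W$ is nonempty and $|W|$ vertices were added, we would obtain a set of size $2|W|\le\rho|\Gamma|$ with average degree at least $\theta d/8$. This contradicts (4), so $|\overline W|\le2|W|$.

Now let $W$ cover $w$, and let $w^*$ have minimum weight in $w+\mathcal C$. Write $w+w^*=\sum_{v\in J}c_v$ with $0\ne c_v\in\mathcal C_v$. This word has weight at most $2d|W|\le\theta d\rho|\Gamma|/2$, so (5) gives $|J|<\rho|\Gamma|$.

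Suppose that $J'=J\setminus\overline W$ is nonempty. By (4), some $v\in J'$ has fewer than $\theta d/8$ edges to $J'$. It also has fewer than $\theta d/8$ edges to $\overline W$. On all its other edges, $w^*$ equals $c_v$. Since $c_v$ has weight more than $\theta d$, the word $w^*+c_v$ is lighter than $w^*$, a contradiction. So $J\subseteq\overline W$, and $\overline W$ covers $w^*$. ∎

### Proof of Lemma 7

For $m=0$ there is one bucket, and the claim is immediate. Let $m\ge1$, and let $h$ be the largest power of 2 that is at most $s/(16D^2)$. Identify $\Gamma$ with the polynomials of degree less than $D$ over $\mathbb F_s$, and fix an irreducible polynomial $Q$ of degree $D$. Put
$$A_{m,y}(f)=\big((f^{h^i}\bmod Q)(y)\big)_{0\le i<m}.$$
These maps are additive because $h$ is a power of the characteristic (Cheraghchi, 2010). The expansion theorem of Guruswami, Umans and Vadhan (2009) states that, whenever $|S|\le h^m$,
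$$\sum_y|A_{m,y}(S)|\ge\big(s-(D-1)(h-1)m\big)|S|.$$
The right side is at least $\frac{15}{16}s|S|$. By Markov's inequality, at least three quarters of the seeds satisfy $|A_{m,y}(S)|\ge\frac34|S|$. For such a seed, any subset containing half of $S$ has at least $|S|/4$ images.

Let $w^*$ have minimum weight in $w+\mathcal C$. Its support has at least $2ds^m$ edges, so it contains a matching of size $h^m$. Let $S_L,S_R$ be the two sets of endpoints of this matching. At least half of the seeds have the above property for both sets. Fix such a seed, and write $A$ for its map.

Suppose a member of $w+\mathcal C$ is nonzero on only $r<c_0h^m/8$ buckets. Let $W$ be the set of left vertices belonging to these buckets. It is a union of $r$ cosets of $\ker A$, and
$$|W|=r|\Gamma|/|A(\Gamma)|\le c_0|\Gamma|.$$
By Lemma 6(c), $\overline W$ is a union of at most $2r$ such cosets, on either side of the graph, and it covers $w^*$. It therefore contains half of $S_L$ or half of $S_R$. This forces $2r\ge h^m/4$, a contradiction.

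Since $h>s/(32D^2)$, the lemma holds with $c_1=(c_0/8)(32D^2)^{-D}$. ∎

### Proof of Lemma 8

Let $F=nq$, which is 1-Lipschitz. We bound its fluctuation given $z$, and then the fluctuation of $\Psi(z)=\mathbb E[F(X)\mid z]$.

*Given the secret.* The target block is a function of $O(N)$ independent bits, one per spanning vector of $\mathcal C'$. Each bit affects at most three records.

In each live row and slot, generate the uniform member of $\mathcal C$ as a sum of independent uniform members of the spaces $\mathcal C_v$. Within a row, group these variables over all slots according to the side of $v$ and the value $A_{m,y}(v)$. There are at most $2s^m$ groups. A left group affects one record. By additivity, a right group affects only the records indexed by $A_{m,y}(v)+A_{m,y}(\gamma_i)$, of which there are at most $d$.

The sum of the squared influences at level $m$ is thus at most $2d^2R_ms^m\le2d^2s^{D-1}\le N$. The bounded differences inequality gives
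$$\mathbb E\big[e^{\lambda(F(X)-\Psi(z))}\mid z\big]\le e^{O(N)\lambda^2}.\tag{6}$$

*Over the secret.* The function $\Psi$ is invariant under addition of elements of $\mathcal C$. Changing $\ell$ bits of $z$ while keeping the other randomness fixed changes at most
$$\ell+\sum_mR_m\min(\ell,s^m)\le D\sqrt{N\ell}$$
records. So it changes $\Psi$ by at most this amount.

Let $\mathcal A$ be a $\mathcal C$-invariant set of words of measure $a\le1/2$. The Fourier transform of its indicator is supported on $\mathcal C^\perp$. If $z'$ is obtained from $z$ by flipping a uniform coordinate, Lemma 6(a) gives
$$\Pr[z\in\mathcal A,\ z'\notin\mathcal A]=\sum_\chi\widehat{\mathbf 1_{\mathcal A}}(\chi)^2\,\frac{2|\chi|}{N}\ge2c_0a(1-a)\ge c_0a .$$

Apply this to the set $\mathcal A_\ell$ of words at distance more than $\ell$ from $\{\Psi\le\operatorname{med}\Psi\}$. A member of $\mathcal A_\ell$ with a neighbor outside it is not in $\mathcal A_{\ell+1}$. So the measure of $\mathcal A_\ell$ is at most $\frac12e^{-c_0\ell}$. Arguing in the same way for $-\Psi$, we obtain, for every integer $\ell\ge0$,
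$$\Pr\big[|\Psi-\operatorname{med}\Psi|>D\sqrt{N\ell}\big]\le e^{-c_0\ell}.$$
These sub-Gaussian tails imply $\mathbb E e^{\lambda(\Psi-\mathbb E\Psi)}\le e^{O(N)\lambda^2}$.

Together with (6), this gives $\mathbb E e^{\lambda(q(X)-q(\mu_\omega))}\le e^{O(N)\lambda^2/n^2}$. Choose $\Lambda$ large enough that, when $n\ge\Lambda N$, this is at most $e^{\lambda^2/(8n)}$ and the $N'+(D-1)N$ unpadded records fit. ∎

### Proof of Proposition 12

*(a)* We use the Poisson equation, as in Stein's method of exchangeable pairs (Chatterjee, 2007). Let $P$ be the transition kernel, let $U\sim\mu$, and let $U'$ be one step from $U$. The coupling shows that $P^jq$ has Lipschitz constant at most $(1-1/(Ln))^j/n$. Hence $F=\sum_{j\ge0}(P^jq-q(\mu))$ converges, is $L$-Lipschitz, and satisfies $F-PF=q-q(\mu)$. By reversibility,
$$\mathbb E_\mu[(q-q(\mu))g]=\tfrac12\,\mathbb E\big[(F(U)-F(U'))(g(U)-g(U'))\big]\le L\,\mathbb E(g(U)-g(U'))_+ .$$
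Finally, $(a-b)_+\le\epsilon a+(a-e^\epsilon b)_+$ for all $a,b\ge0$.

*(b)* Bounding entropy by one-record terms follows the approach of Feldman and Steinke (2018) for independent data. For $a,b\ge0$ and $0<\epsilon\le1$,
$$(\sqrt a-\sqrt b)^2\le\tfrac{\epsilon^2}{2}a+(a-e^\epsilon b)_++(b-e^\epsilon a)_+ .\tag{7}$$
For $e^{-\epsilon}a\le b\le e^\epsilon a$, this follows from $(e^{\epsilon/2}-1)^2\le\epsilon^2/2$. For $b\le e^{-\epsilon}a$, the left side is convex in $b$, the right side is affine, and the inequality holds at both endpoints. For $b\ge e^\epsilon a$, the left side has slope at most 1.

Let $g_0=e^{\lambda(q-q(\mu))}$ with $0<\lambda\le n$, and apply (7) with parameter $\lambda/n$. Both positive parts vanish on neighbors, so $\mathrm{Ent}_\mu(g_0)\le\frac{L\lambda^2}{2n}\mathbb E_\mu g_0$. Herbst's argument gives $\ln\mathbb E_\mu g_0\le L\lambda^2/(2n)$. At $\lambda=\epsilon n$, the variational formula for entropy yields, for every $g\ge0$,
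$$\mathbb E_\mu[(q-q(\mu))g]\le\frac{\mathrm{Ent}_\mu(g)}{\epsilon n}+\frac{L\epsilon}{2}\,\mathbb E_\mu g .$$
Let $(U,U')$ be the pair $(V,V')$ in random order. By the hypothesis and (7), the right side is at most
$$L\epsilon\,\mathbb E_\mu g+\frac{2L}{\epsilon}\,\mathbb E(g(U)-e^\epsilon g(U'))_+ .\qquad∎$$

### Proof of Corollary 13

Set $\epsilon=\alpha/(8L)$ and $\delta=\alpha^2\beta/(128L^2)$. Proposition 12 gives $\mathrm{RI}(2\epsilon,\alpha/4,8L^2/\alpha)$.

By composition, Gaussian noise of standard deviation $O(\sqrt{k\log(1/\delta)}/(\epsilon n))$ makes the transcript $(\epsilon,\delta)$-DP. For the stated $n$, all $k$ noise values have magnitude at most $\alpha/2$ with probability at least $1-\beta/2$.

As in Bassily et al. (2016), select from the transcript the query and sign that maximize $\pm(a_j-q_j(\mu))$. This is post-processing. If some answer has error greater than $\alpha$ while all the noise values are at most $\alpha/2$, the selected signed query satisfies $q(X)-q(\mu)>\alpha/2$. By Theorem 11 with $t=\alpha/4$, this has probability at most $e^{-\alpha^2n/(32L)}+\beta/4\le\beta/2$. ∎
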